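# GLOBAL IDENTIFICATION OF DISCRETE CONTROL PROCESSES FROM RANK CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary logit discrete control processes with finitely many states, any of which may be hidden. The primitives and the sampling scheme may be arbitrary rational functions. We prove that, at almost every parameter value, local identification implies global identification of the choice probabilities in all states, up to relabeling, under two further conditions. First, the log choice probabilities obey no fixed integer linear relation, apart from those created by suitably widespread switching costs in binary choice. Second, the information matrix stays nonsingular when a covariate is added to utility, except for covariates in a sufficiently small space. Another rank condition extends the result to the discount factor and the transition law. In an engine replacement model with a hidden Markov state, one stationary cross-section identifies all parameters, almost everywhere and up to labels, once there are more mileage cells than parameters.

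---

A structural estimate can support a policy forecast only if no second parameter value fits the data equally well. Rust (1985), who introduced the nested fixed point estimator, assumed this as his condition (A24). He noted that the condition is hard to establish even in simple models, and suggested that a failure would reveal itself through a singular Hessian. Applied work has largely followed that suggestion. However, a nonsingular information matrix guarantees only local identification (Rothenberg (1971)). Abbring and Daljord (2020, Example 1) give a three-state logit model whose data are explained exactly by two isolated discount factors, 0.34 and 0.95. The problem is harder still when some states are persistent and unobserved, since the choice probabilities are then not data.

This paper shows that in finite logit models a strengthened Hessian check does deliver global identification. Add one covariate to the utility function, and ask whether the information matrix of the enlarged model is nonsingular at some parameter value. Covariates that already enter linearly fail this test, and so does a constant. Suppose that few others fail, and that the log choice probabilities satisfy no fixed integer linear relations beyond those described in section 2. Theorem 1 then says that almost every parameter value shares its choice probabilities, in all states and up to relabeling, with every observationally equivalent value. The theorem applies to short panels, panels with gaps, misclassified choices and aggregate shares alike.

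For a concrete case, take a bus engine problem in which mileage rises by at most one of $M$ cells each month. The manager also sees an engine condition with $k\ge2$ possible values, which the statistician never sees. The condition follows a Markov chain with an unknown transition matrix, and it shifts both the replacement cost and the slope of a linear maintenance cost. The discount factor and the distribution of the condition of a new engine are also unknown, giving $k^2+2k$ parameters. We observe each bus in the stationary fleet once. Theorem 3 shows that these data identify almost every parameter value globally, up to the names of the conditions, if $M>k^2+2k$. (We exclude one value of the mileage transition probability.) Identification fails if $M<k^2+2k$. With 90 cells, eight hidden conditions can be recovered.

Earlier results on hidden states are tied to particular sampling schemes. Kasahara and Shimotsu (2009) identify permanent types from three or more periods. Hu and Shum (2012) identify a hidden Markov state from four periods in the stationary case. These results leave utility unrestricted, whereas ours draws its strength from a parametric specification. The closest work is Connault (2014). He uses algebraic geometry to show that the identification properties of models with finite hidden states are generic, so that they can be examined at one parameter value. Our contribution is to replace the search for distant solutions by rank conditions.

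The main tool is Ax's (1971) theorem on the algebraic independence of functions and their exponentials. The way we count transcendence degrees is standard in the model theory of exponentiation (Kirby (2009)). Comparing tangent spaces at generic points is an idea from Connelly (2005). For decompositions in algebraic geometry, Casarotti and Mella (2023) and Massarenti and Mella (2024) show that local uniqueness with one spare component often implies global uniqueness. Their arguments use the additive form of a mixture, which hidden Markov models lack.

Section 2 defines the model and states the general results. Section 3 shows that any systematic failure of identification must be log-linear in the choice probabilities. Section 4 shows that such a log-linear map is a relabeling. Section 5 completes the proofs, and section 6 treats the engine problem. We do not cover other shock distributions, continuous states, or integer relations caused by switching costs among three or more alternatives.

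## 2. The Model and the Identification Theorems

The state $s$ includes everything the agent knows except the current shocks. These are independent, mean zero, type I extreme value. We use the following notation.

| Symbol | Meaning |
|---|---|
| $S$ | Finite set of states, with $n$ elements. |
| $\Gamma$ | Set of pairs $(s,i)$ of a state and an alternative. Every state has at least two alternatives. |
| $\Theta$ | Connected open subset of $\mathbb R^d$. |
| $u(\theta)\in\mathbb R^\Gamma$ | Single period utilities. |
| $K(\theta)$ | The $\Gamma\times S$ matrix with entries $\beta\,p(s'\mid s,i)$, where $0<\beta<1$. |
| $E$ | The $\Gamma\times S$ matrix with $(EV)(s,i)=V(s)$. |
| $\bar P$ | The $S\times\Gamma$ matrix with $(\bar Pv)(s)=\sum_iP(i\mid s)v(s,i)$. |

Add a vector $w\in\mathbb R^\Gamma$ to utility. Bellman's equation says that the values $V$ and the choice probabilities $P$ solve

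$$\log P=\lambda(\theta,V)+w,\qquad \lambda(\theta,V)\equiv u(\theta)+(K(\theta)-E)V,\qquad \sum_iP(i\mid s)=1. \tag{1}$$

The solution is unique by the contraction property. It is analytic in $(\theta,w)$ because $I-\bar PK$ is invertible. The model itself is the case $w=0$, and we write $V(\theta),P(\theta)$ for its solution.

The statistician learns a finite vector $\Phi(\theta)=\varphi(\theta,P(\theta))$. We define $\Phi(\theta,w)$ in the same way for the enlarged model.

**(A1)** $u$, $K$ and $\varphi$ are ratios of real polynomials, with no poles for $\theta\in\Theta$ and strictly positive $P$.

The law of any finite record of observed states and choices has this form, provided the initial distribution does. An ergodic distribution that is unique for all such $(\theta,P)$ has this form by Cramer's rule.

Some models force linear relations on $\log P$. In an entry model, the log odds of an incumbent and an entrant in the same market differ by the entry cost (compare Aguirregabiria, Gu and Luo (2021)). To allow for this, partition $S$ into *blocks*. A block is either a single state, or a set of states with alternatives $\{0,1\}$ that share the same transition law after each alternative.

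Fix a base state $s_b$ in each block $b$. For $\ell\in\mathbb R^\Gamma$ and $s\in b$, put

$$\kappa_s(\ell)=\ell(s,1)-\ell(s,0)-\ell(s_b,1)+\ell(s_b,0),$$

with $\kappa_s=0$ for a single-state block. Then $\kappa((K-E)V)=0$, so $\kappa(\log P(\theta))=\kappa(u(\theta))$.

Let $W$ be the smallest affine space that contains every $\kappa(u(\theta))$ and whose direction $W_0$ is spanned by integer vectors. Put $U=\kappa^{-1}(W_0)$ and $r=\dim U$. If all blocks are single states, then $U=\mathbb R^\Gamma$.

**(A2)** If $m$ is an integer vector and $m\cdot\log P(\theta)$ is constant on $\Theta$, then $m\perp U$.

**(A3)** $\partial\Phi/\partial\theta$ has rank $d$ at some $\theta$.

Call such a $\theta$ *regular*. By analyticity almost every $\theta$ is then regular. When $\Phi$ is a positive probability vector, regularity is nonsingularity of the information matrix. Define

$$F=\Big\{w\in U:\ \frac{\partial\Phi}{\partial w}(\theta,0)\,w\in\operatorname{Im}\frac{\partial\Phi}{\partial\theta}(\theta)\ \text{ at every regular }\theta\Big\}.$$

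Thus $F$ consists of the covariates in $U$ whose addition, with coefficient zero, makes the information matrix singular everywhere. Let $F_0$ be the span of the integer vectors in $F$.

**(A4)** For any two blocks, one can pick one pair $(s,i)$ from each of the other blocks so that no nonzero $w\in F_0$ vanishes at all the picked pairs.

Suppose $F$ is just the span of the model's covariates and a constant. Then (A4) holds if that design matrix keeps full column rank after any two blocks are deleted and one suitable row is kept from each remaining block. In a just-identified model, such as that of Abbring and Daljord, $F=U$ and (A4) fails.

The next assumption applies only if the largest block has size $\bar b>1$.

**(A5)** No two states $s,s'$ of a block have $\kappa_s=\kappa_{s'}$ throughout $W$. Every nonzero element of $W_0$ is nonzero in more than $\dim F_0+\bar b$ blocks.

A *relabeling* $\tau$ is a permutation of $\Gamma$ that maps the pairs of each state onto the pairs of some state. It permutes the coordinates of $\mathbb R^\Gamma$, and it induces a permutation $\tau_S$ of $\mathbb R^S$ with $\tau E=E\tau_S$. Write $K^\tau=\tau^{-1}K\tau_S$. Finally let

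$$H(\theta)=\{\lambda_\theta\dot\theta+(K(\theta)-E)\dot V:\ \varphi_\theta\dot\theta=0,\ \dot V\in\mathbb R^S\}.$$

Here $\lambda_\theta$ and $\varphi_\theta$ are partial derivatives with $V$ and $P$ held fixed at $V(\theta),P(\theta)$.

**Theorem 1.** Under (A1),...,(A5), the following holds for all $\theta$ outside a Lebesgue null set. For every $\theta'\in\Theta$ with $\Phi(\theta')=\Phi(\theta)$ there is a relabeling $\tau$ such that

A. $P(\theta')=\tau P(\theta)$;

B. $\tau F=F$;

C. every column of $K^\tau(\theta')-K(\theta)$ lies in $H(\theta)$.

No restriction is placed on the alternative value $\theta'$. Part C is linear in the unknown matrix, so one more rank condition recovers that matrix.

**(A6)** For each relabeling with $\tau F=F$ and almost every $\theta$, no nonzero matrix in the span of $\{K^\tau(\theta')-K(\theta''):\theta',\theta''\in\Theta\}$ has all its columns in $H(\theta)$.

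Call $\tau$ a *renaming* if for each $\theta'$ there is a $\theta''\in\Theta$ with $u(\theta'')=\tau^{-1}u(\theta')$, $K(\theta'')=K^\tau(\theta')$ and $\Phi(\theta'')=\Phi(\theta')$. Permutations of hidden types are the usual example.

**Theorem 2.** Assume (A1),...,(A6). For almost every $\theta$, each observationally equivalent $\theta'$ has, after a relabeling, the same discount factor and transition law as $\theta$. It also has the same choice probabilities after any additive change in utility, relabeled correspondingly.

Suppose in addition that every relabeling preserving $F$ is a renaming, and that $\theta=(\theta_1,\theta_2,\theta_3)$, where

- $u$ is an affine function of $\theta_1$ alone;
- $K$ is a one-to-one function of $\theta_3$ alone;
- $\varphi$ does not depend on $\theta_1$ and is affine in $\theta_2$.

Then almost every $\theta$ is globally identified up to renaming.

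In applications $\theta_2$ is the initial distribution of the states, and $\theta_3$ includes $\beta$.

## 3. Algebraic Independence of Values and Choice Probabilities

Let $\Delta$ be the set of strictly positive choice probabilities with $\kappa(\log P)\in W$. We give $\Delta$ the following coordinates.

- The odds of each alternative against a fixed one, in each base state.
- The numbers $e^{a_j}$, where $\kappa(\log P)=\kappa^0+\sum_ja_jg_j$ and $\{g_j\}$ is an integer basis of $W_0$.

There are $r-n$ coordinates. They range freely over the positive reals, and $P$ is a rational function of them. Hence

$$Z=\Theta\times\mathbb R^S\times\Delta$$

is an open subset of $\mathbb R^{d+r}$. By (1), the map $(\theta,w)\mapsto(\theta,V,P)$ is an analytic diffeomorphism from $\Theta\times U$ onto $Z$. Its inverse is given by $w=\log P-\lambda(\theta,V)$. Write $z(\theta)=(\theta,V(\theta),P(\theta))$.

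We use the following case of Ax (1971, Theorem 3). Transcendence degrees are taken over $\mathbb R$.

*Let $y_1,\dots,y_a$ be real analytic functions on a connected open subset of $\mathbb R^d$, linearly independent over $\mathbb Q$ modulo constants. Then $\operatorname{trdeg}\mathbb R(y,e^y)$ is at least $a$ plus the generic rank of $\partial y/\partial\theta$.*

A function that is algebraic over a field has its gradient in the span of the gradients of the generators. So we may adjoin coordinates $\theta_i$ one at a time until the rank reaches $d$, and each raises the transcendence degree by one. This gives

$$\operatorname{trdeg}\mathbb R(\theta,y,e^y)\ge a+d. \tag{2}$$

**Lemma 1.** Under (A1) and (A2), a polynomial on $Z$ that vanishes at $z(\theta)$ for a set of $\theta$ of positive measure is identically zero.

**Proof.** By analyticity the polynomial vanishes at $z(\theta)$ for all $\theta$. Choose $r$ integer vectors $m$ that are independent modulo $U^\perp$. By (A2), the functions $y=m\cdot\log P(\theta)$ are independent over $\mathbb Q$ modulo constants.

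Each $y=m\cdot\lambda(\theta,V(\theta))$ is rational in $(\theta,V)$, and each $e^y$ is a monomial in $P$. By (2), the $d+r$ coordinates of $z(\theta)$ generate a field of transcendence degree at least $d+r$. They are therefore algebraically independent. Q.E.D.

The derivatives of $\Phi(\theta,w)$ are rational functions on $Z$, as one sees by differentiating (1). So once (A2) is known, their generic ranks can be computed with $\theta$, $V$ and $P$ *chosen independently*. In particular, (A3) and the space $F$ can be examined without solving Bellman's equation.

For the rest of this section, $O$ is a connected open subset of $\Theta$, and $\sigma:O\to\Theta$ is an analytic local diffeomorphism with $\Phi\circ\sigma=\Phi$.

**Lemma 2.** Assume (A1) and (A2). Let $g,g'$ be rational maps on $Z$ without poles, such that $g(z(\theta))=g'(z(\sigma\theta))$ on $O$. For almost every $\theta\in O$, the map $g$ near $z(\theta)$ and the map $g'$ near $z(\sigma\theta)$ are submersions onto the same germ of an analytic manifold.

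**Proof.** By Lemma 1, a polynomial vanishes on $g(Z)$ if and only if it vanishes on $g(z(O))=g'(z(\sigma O))$. This in turn holds if and only if it vanishes on $g'(Z)$.

The two images thus have the same Zariski closure $Y$. This is an irreducible real variety whose dimension equals the generic rank of $dg$, and also that of $dg'$. By Lemma 1 again, for almost every $\theta$ both ranks are maximal and the common image point is nonsingular in $Y$. Near such a point, $Y$ is a manifold of that dimension. Q.E.D.

Let $\Lambda$ be the group of integer vectors $m$ for which some integer vector $m'$ makes $m\cdot\log P(\theta)-m'\cdot\log P(\sigma\theta)$ constant on $O$. Choose a maximal family $m_1,\dots,m_\rho\in\Lambda$ that is independent modulo $U^\perp$, and choose partners $m_j'$. Then

$$m_j\cdot\log P(\theta)=m_j'\cdot\log P(\sigma\theta)+c_j,\qquad j=1,\dots,\rho. \tag{3}$$

By (A2) the $m_j'$ are also independent modulo $U^\perp$. Define

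$$T=\{w\in U:m_j\cdot w=0\ \text{for all }j\},\qquad T'=\{w\in U:m_j'\cdot w=0\ \text{for all }j\}.$$

Both spaces have dimension $r-\rho$ and are spanned by integer vectors. The next lemma says that there are enough relations (3) to account for every covariate that the data can detect.

**Lemma 3.** Under (A1), (A2) and (A3), $T\subseteq F_0$ and $T'\subseteq F_0$.

**Proof.** Let $L$ and $L'$ be the fields of functions on $O$ generated by the coordinates of $z(\theta)$ and of $z(\sigma\theta)$. Each has transcendence degree $d+r$.

The integer combinations of $\log P(\theta)$ and $\log P(\sigma\theta)$ span, over $\mathbb Q$ and modulo constants, a space of dimension $2r-\rho$. These functions and their exponentials lie in the compositum $LL'$. By (2),

$$\operatorname{trdeg}LL'\ge d+2r-\rho. \tag{4}$$

Write $P^m$ for the monomial with exponent vector $m$. Consider the rational map on $Z$ given by

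$$g=\big(\varphi(\theta,P),\ (m_j\cdot\lambda(\theta,V))_j,\ (P^{m_j})_j\big).$$

Evaluated at $z(\theta)$, its components lie in $L$. They also lie in $L'$, by (3) and the identity $\Phi\circ\sigma=\Phi$. If they generate a field of transcendence degree $e$, then

$$\operatorname{trdeg}LL'\le 2(d+r)-e.$$

With (4) this gives $e\le d+\rho$. By Lemma 1, $e$ is the generic rank of $dg$ on $Z$. Hence at *every* point of $Z$, the kernel of $dg$ has dimension at least $r-\rho$.

Now take any regular $\theta$, and write tangent vectors at $z(\theta)$ as $(\dot\theta,\dot w)\in\mathbb R^d\times U$. Since

$$m_j\cdot w=\log P^{m_j}-m_j\cdot\lambda,$$

a vector in the kernel has $\dot w\in T$. It also leaves $\Phi$ unchanged to first order.

By regularity, the projection $(\dot\theta,\dot w)\mapsto\dot w$ is one-to-one on the kernel. As $\dim T=r-\rho$, it maps the kernel onto $T$. So the effect of each $\dot w\in T$ on $\Phi$ can be offset by some $\dot\theta$. This proves $T\subseteq F$, and hence $T\subseteq F_0$. The same argument with $L$ and $L'$ interchanged gives $T'\subseteq F_0$. Q.E.D.

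## 4. Rigidity of the Logit Formula

Call $P\in\Delta$ *good* if it has two properties.

1. No nonzero $w\in F_0$ has $\bar Pw$ supported in the union of two blocks.
2. Distinct states of a block have distinct odds.

The points that are not good lie in a proper algebraic subset of $\Delta$. For the second property this follows from (A5). For the first, fix two blocks and take the pairs picked in (A4). Vary the base odds so that the probability of each picked pair tends to one. Then $\bar Pw$, at the states of those pairs, tends to the values of $w$ at those pairs. So a minor that expresses the first property is not identically zero.

**Lemma 4.** Assume (A4) and (A5). Let $T,T'$ be subspaces of $F_0$, and let $A:U/T\to U/T'$ be a linear isomorphism. Let $h$ be an analytic diffeomorphism between connected open sets of good points, such that

$$[\log h(P)-\log h(P_0)]=A[\log P-\log P_0] \tag{5}$$

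for all $P,P_0$ in its domain. Brackets denote classes in the quotient spaces. Then $h$ is a relabeling.

**Proof.** Identify $\Delta$ with its logarithmic image. This is the submanifold of $\kappa^{-1}(W)$ defined by the equations $\sum_ie^{\ell(s,i)}=1$.

Its tangent space is $\{v\in U:\bar Pv=0\}$. Since $\bar PE=I$, the map $\bar P$ identifies the normal space with $\mathbb R^S$. Differentiating the defining equations twice shows that the second fundamental form is, up to sign,

$$\mathrm{II}(v,v')(s)=\sum_iP(i\mid s)\,v(s,i)\,v'(s,i).$$

At a good point, $T$ meets the tangent space only in zero. The image of $\Delta$ modulo $T$ is therefore locally a submanifold. Its normal space is $\mathbb R^S/\bar PT$, and its second fundamental form is $\mathrm{II}$ modulo $\bar PT$. The same holds for $T'$ at $h(P)$.

An affine isomorphism preserves second fundamental forms. So, by (5), $dh$ preserves the dimension of $\mathrm{II}(v,D)$ for any tangent vector $v$ and tangent subspace $D$. All such dimensions below are taken in the quotient normal spaces.

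*Step 1: $h$ respects the blocks.* Let $D_b$ be the space of tangent vectors supported in block $b$ that satisfy $\kappa(v)=0$. Then $D=\bigoplus_bD_b$ is the space of all tangent vectors with $\kappa(v)=0$.

We first show that $dh$ preserves $D$. This is trivial when all blocks are single states. Otherwise, note that for $v\in D_b$ the map $\mathrm{II}(v,\cdot)$ has rank at most $\bar b$.

Suppose instead that $\kappa(v)\ne0$. By (A5), $v$ is nonzero in more than $\dim F_0+\bar b$ binary blocks. In each of them, take a nonzero $v'\in D_b$. This $v'$ is nonzero at every state of $b$, and the tangent space of a binary state is a line. So $\mathrm{II}(v,v')$ is a nonzero vector supported in $b$. These vectors are independent in $\mathbb R^S$, so $\mathrm{II}(v,\cdot)$ has rank greater than $\bar b$ in the quotient.

Thus $D$ is the span of the vectors of rank at most $\bar b$, and $dh$ preserves it.

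On $D$ we have

$$\mathrm{II}(v,v')=\sum_bq_b(v_b,v_b')\,\nu_b,$$

where $q_b$ is positive definite and $\nu_b$ is a nonzero vector supported in $b$. For a single state, $\nu_b$ is a unit vector. For a binary block we may take $\nu_b(s)=P(0\mid s)P(1\mid s)$.

By goodness, the $\nu_b$ are pairwise independent in the quotient. Also $\mathrm{II}(v,D)$ is spanned by those $\nu_b$ with $v_b\ne0$. Therefore

$$\bigcup_bD_b=\{v\in D:\dim\mathrm{II}(v,D)\le1\}.$$

It follows that $dh$ maps each $D_b$ onto some $D_{b'}$. By continuity the permutation $b\mapsto b'$ is constant.

Fix a point and vary only the base odds of block $b$. Then $h(P)$ varies only in the base odds of block $b'$, and the two blocks have the same number $J$ of alternatives. By goodness, neither $T$ nor $T'$ contains a nonzero vector supported in one block. So along this variation, (5) makes the log probabilities of $b$ and of $b'$ affine functions of each other.

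*Step 2: blocks with $J\ge3$.* Both blocks are single states. Write their probabilities as $P$ and $P'$. The hypersurface $\sum_ie^{\ell_i}=1$ is nowhere flat, so $\log P'=G\log P+c$ with $G$ invertible.

The normal to this hypersurface at $\log P$ is $P$. Hence $P'$ is proportional to $(G^{-1})^{\top}P$. Put $P=t/\sum_it_i$. Then $P_j'=L_j(t)/L_0(t)$, where $L_1,\dots,L_J$ are independent linear forms, positive at our point, and $L_0=\sum_jL_j$. Thus

$$\log L_j-\log L_0=\sum_iG_{ji}\Big(\log t_i-\log\sum_lt_l\Big)+c_j.$$

Logarithmic differentials of pairwise nonproportional linear forms are linearly independent, because they have distinct poles. So $L_0,\dots,L_J$ are positive multiples of $t_1,\dots,t_J,\sum_it_i$ in some order.

If $L_0$ were a multiple of some $t_i$, one of its summands would be a positive multiple of $\sum_it_i$, which is impossible. So $L_0$ is a multiple of $\sum_it_i$. The identity $L_0=\sum_jL_j$ then forces all the multiples to be equal. Hence $P'$ is a permutation of $P$.

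*Step 3: blocks with $J=2$.* The odds in block $b$ are $k_st$, where $t$ is the base odds and the $k_s>0$ are distinct constants. The differentials of the log probabilities span the same space as

$$\frac{dt}{t},\qquad\frac{dt}{t+1/k_s}\quad(s\in b).$$

The corresponding forms in $t'$, for block $b'$, span this space too. The ratio of $dt'/t'$ to $dt'/(t'+1/k'_{s'})$ is therefore rational in $t$. So $t'$ is rational in $t$, and likewise $t$ is rational in $t'$. Thus $t'$ is a real Möbius function of $t$.

This function maps the poles $\{0,\infty,-1/k_s\}$ onto the poles $\{0,\infty,-1/k'_{s'}\}$. It sends one positive number to a positive number, so it maps the arc $(0,\infty)$ onto itself. Hence $t'=ct$ or $t'=c/t$, with $c>0$.

Matching the negative poles shows that the odds $k'_{s'}t'$ are the odds $k_st$ in some order, or their reciprocals in some order. Either way the block has been relabeled.

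We have shown that at each point $h(P)=\tau P$ for some relabeling $\tau$. There are finitely many relabelings, so one of them works on a set of positive measure. By analyticity it works everywhere. Q.E.D.

## 5. Proofs of the Identification Theorems

**Proof of Theorem 1.** We first reduce the problem to maps $\sigma$ of the kind studied in section 3.

The nonregular points form a null set, so their image under $\Phi$ has zero $d$-dimensional Hausdorff measure. Near a regular point, $\Phi$ is bi-Lipschitz. Hence almost every $\theta$ is regular and is equivalent only to regular points.

Cover the regular set by countably many balls $N$. Choose them so that, for some selection $\Phi_N$ of $d$ coordinates of $\Phi$, the restriction $\Phi_N|_N$ is an analytic diffeomorphism onto an open set. Put

$$\sigma=(\Phi_N|_N)^{-1}\circ\Phi_N$$

on the open set of regular $\theta$ where this is defined. If $\theta'\in N$ is equivalent to a regular $\theta$, then $\theta'=\sigma\theta$.

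On each connected component $O$ of the domain of $\sigma$, the equation $\Phi\circ\sigma=\Phi$ holds either identically or only on a null set. Discard the null sets. In the remaining cases $\sigma$ is a local diffeomorphism, by the chain rule. There are only countably many pairs $(O,\sigma)$. So it suffices to prove A, B and C for $\theta'=\sigma\theta$ and almost every $\theta\in O$.

*Part A.* Apply Lemma 2 to

$$g=(P^{m_j})_j,\qquad g'=(e^{c_j}P^{m_j'})_j,$$

which is permitted by (3). By Lemma 1, we can choose $\theta_0$ as in Lemma 2 with $P(\theta_0)$ and $P(\sigma\theta_0)$ both good.

Regard $g$ and $g'$ as maps on $\Delta$. The kernels of their differentials are the intersections of the tangent space with $T$ and with $T'$. These are zero, by Lemma 3 and goodness. So $g$ and $g'$ are local diffeomorphisms onto the same manifold germ.

The map $h=g'^{-1}\circ g$ satisfies $h(P(\theta))=P(\sigma\theta)$ near $\theta_0$. It also satisfies (5), where $A$ is defined by $m_j'\cdot A[w]=m_j\cdot w$. By Lemma 4, $h$ is a relabeling $\tau$. By analyticity, $P(\sigma\theta)=\tau P(\theta)$ throughout $O$.

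*Parts B and C.* Now apply Lemma 2 to

$$g=(\varphi,P,\lambda),\qquad g'=(\varphi,\tau^{-1}P,\tau^{-1}\lambda).$$

For almost every $\theta\in O$, the image of $dg$ at $z(\theta)$ equals the image of $dg'$ at $z(\sigma\theta)$.

Given $w\in F$, take a tangent vector at $z(\theta)$ with $\dot w=w$ and $d\varphi=0$. The matching vector at $z(\sigma\theta)$ has $d\varphi=0$, and its $U$-component $d\log P-d\lambda$ equals $\tau w$. So $\tau w\in U$, and $\tau w$ satisfies the condition defining $F$ on a set of positive measure. By analyticity it satisfies that condition at every regular point. Hence $\tau F\subseteq F$, and equality follows by dimension.

Next take a tangent vector at $z(\sigma\theta)$ that moves $V$ alone. The matching vector at $z(\theta)$ has $dP=0$ and $d\varphi=0$, so its $d\lambda$ lies in $H(\theta)$. Therefore every column of $K^\tau(\sigma\theta)-E$ lies in $H(\theta)$. The columns of $K(\theta)-E$ do too. Subtracting gives C. Q.E.D.

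**Proof of Theorem 2.** Part C and (A6) give $K^\tau(\theta')=K(\theta)$. The row sums give $\beta$, and then $p$ follows. By part A and (1),

$$\tau^{-1}u(\theta')-u(\theta)\in\operatorname{Im}(K(\theta)-E).$$

Adding $(K-E)V_0$ to any utility vector replaces $V$ by $V-V_0$ and leaves $P$ unchanged. This proves the first assertion.

For the second, rename $\theta'$ so that $\tau$ is the identity, and take $\theta$ regular. Then $\theta_3'=\theta_3$. Differentiate $\Phi$ at $\theta$ in the direction $\theta'-\theta$. Utility moves by an element of $\operatorname{Im}(K-E)$, so $dP=0$. Since $\varphi$ is affine in $\theta_2$, the derivative equals

$$\varphi(\theta',P(\theta))-\varphi(\theta,P(\theta))=\Phi(\theta')-\Phi(\theta)=0.$$

Regularity gives $\theta'=\theta$. Q.E.D.

## 6. Engine Replacement with a Hidden Markov State

The state is $(x,z)$, with mileage $x\in\{0,\dots,M-1\}$ and hidden condition $z\in\{1,\dots,k\}$.

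Keeping the engine ($i=0$) yields utility $-c_zx$. Mileage then rises by one cell with probability $\gamma$, except in the top cell, and otherwise stays put. Call this transition matrix $Q$. Independently, $z$ moves according to a matrix $R$.

Replacing the engine ($i=1$) yields utility $-RC_z$. Mileage returns to zero, and a new condition is drawn from $\pi$.

The parameter is $\theta=(RC,c,\beta,R,\pi)$. Here $RC$ and $c$ range over $\mathbb R^k$, $\beta\in(0,1)$, and $R$ and $\pi$ are strictly positive but otherwise unrestricted. Thus $d=k^2+2k$.

The data are the ergodic probabilities $\Omega(x,i)$, with $z$ summed out. Stationarity gives

$$\gamma\,\Omega(x,0)=\sum_{x'>x}\Omega(x',1),\qquad x<M-1. \tag{6}$$

So $\gamma$ can be read from the data, and we treat it as known.

**Theorem 3.** Let $k\ge2$, $0<\gamma<1$ and $\gamma\ne1/2$. If $M>k^2+2k$, then for almost every $\theta$, the only parameter values with the same $\Omega$ are those obtained by permuting the hidden conditions. If $M<k^2+2k$, almost every $\theta$ fails to be even locally identified.

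**Proof.** Divide $\Omega$ by $\sum_x\Omega(x,1)$. By renewal theory, the result is the expected number of months an engine spends at $(x,i)$ during its life.

By (6), the data are equivalent to $\varphi=(f,e)$. Here $f$ is the distribution of mileage at replacement, and $e$ is the expected number of keep decisions in the top cell. This vector has $M$ free coordinates. So the second assertion follows from the constant rank theorem.

For the first assertion, note that

$$\varphi=\sum_z\pi_z\,\varphi^z(R,P),$$

where $\varphi^z$ refers to an engine that starts in condition $z$. This is rational, so (A1) holds.

Treat functions of mileage as vectors in $\mathbb R^M$. Call such a vector *affine* if it lies in the span of $\mathbf 1$ and $x$. Let $P_z$ be the vector of replacement probabilities in condition $z$, let $\ell_z=\log P_z$, and let $\delta_z$ be the vector of log odds of replacement. Put $B=\beta R$, and

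$$b_z=-RC_z+\beta\sum_{z'}\pi_{z'}V_{z'}(0).$$

Equation (1) gives

$$V_z=b_z\mathbf 1-\ell_z,\qquad \delta_z=\alpha_z\mathbf 1+c_zx+\sum_{z'}B_{zz'}Q\ell_{z'},\qquad \alpha=(I-B)b. \tag{7}$$

Take all blocks to be single states, and write $w_{iz}$ for the components of a covariate $w$. Appendix 1 verifies (A2) and (A3). It also shows that

$$F=\{w:\ w_{1z}-w_{0z}\ \text{and}\ Qw_{1z}\ \text{are affine for every }z\}, \tag{8}$$

and that the $\varphi^z$ are linearly independent for almost every $\theta$. Appendix 2 deduces (A4), and shows that the only relabelings preserving $F$ are permutations of $z$.

By Theorem 1, after such a permutation, any equivalent $\theta'$ has the same $P$ as $\theta$. It therefore has the same $\delta_z$ and $\ell_z$.

The matrix $Q$ is invertible, $Q\mathbf 1=\mathbf 1$, and $\ell_z=-V_z$ modulo $\mathbf 1$. By Lemma 1, the vectors $\mathbf 1,x,Q\ell_1,\dots,Q\ell_k$ are thus independent for almost every $\theta$. So (7) determines $\alpha$, $c$ and $B$, and $B$ determines $\beta$ and $R$.

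The vectors $\varphi^z$ are now known, so $\varphi$ determines $\pi$. Finally (7) determines $b$ and $V$, and the definition of $b$ gives $RC$. Q.E.D.

Rust (1985) recommended omitting the ergodic probability of the initial observation from the likelihood, since it contributes little in long panels. In this model its observable marginal identifies the whole structure.

## Appendix 1. Rank Conditions for the Replacement Model

**Verification of (A2).** Any linear relation among the log probabilities can be written as

$$\sum_z(\mu_z\cdot\delta_z+\eta_z\cdot\ell_z)=\text{constant}.$$

It extends by continuity to $\beta=0$ and to $R=I$.

At $\beta=0$ we have $\delta_z=c_zx-RC_z\mathbf 1$. Differentiating the relation twice in $RC_z$ gives

$$\sum_x\eta_z(x)\,\psi(c_zx-RC_z)=0,$$

where $\psi$ is the logistic density. Set $RC_z=c_zx_0$ and let $c_z\to\infty$. This gives $\eta_z(x_0)=0$ for each $x_0$. It follows that $\mu_z$ is orthogonal to $\mathbf 1$ and $x$, and that the constant is zero.

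For $\beta>0$ and $R=I$, equation (7) now gives $\sum_z(Q^\top\mu_z)\cdot\ell_z=0$. Let $\beta\to0$ and repeat the argument above. We obtain $Q^\top\mu_z=0$, so $\mu_z=0$.

**Linearization.** Move the parameter by $\dot\theta$, and add $\epsilon w$ to utility. With $\circ$ denoting the coordinatewise product, (1) gives

$$\dot V_z=\dot b_z\mathbf 1+\epsilon w_{1z}-(\mathbf 1-P_z)\circ\dot\delta_z.$$

Put $a=(I-B)\dot b$. Substituting into the derivative of the log odds yields

$$\dot\delta_z-\sum_{z'}B_{zz'}Q\big((\mathbf 1-P_{z'})\circ\dot\delta_{z'}\big)=a_z\mathbf 1+\dot c_zx-\sum_{z'}\dot B_{zz'}QV_{z'}+\epsilon\,\omega_z, \tag{9}$$

where

$$\omega_z=w_{1z}-w_{0z}-\sum_{z'}B_{zz'}Qw_{1z'}.$$

The operator on the left of (9) is invertible because $\beta<1$. The rows of $\dot B$ have the common sum $\dot\beta$.

We may use $(a,\dot c,\dot B,\dot\pi,\epsilon)$ as coordinates in place of $(\dot\theta,\epsilon)$. Indeed, both spaces have dimension $d+1$. If the new coordinates all vanish, then $\dot\beta$, $\dot R$, $\dot\delta$, $\dot b$ and $\dot V$ vanish, and hence so does the change in $RC$.

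If $w$ belongs to the right side of (8), each $\omega_z$ is affine and can be offset by $a$ and $\dot c$. So $w\in F$.

Now let $w$ lie outside the right side of (8). We show that the map $(a,\dot c,\dot B,\dot\pi,\epsilon)\mapsto\dot\varphi$ is one-to-one for almost every $\theta$. This proves both (A3) and (8).

By Lemma 1, it is enough to find one point of $Z$ where the map is one-to-one. Full column rank is an open condition. So it is enough to exhibit a one-to-one limit of such maps, allowing invertible column operations.

**Passage to the limit.** We take three limits in turn.

1. Replace $V$ by $tV$, divide the $\dot B$ columns by $t$, and let $t\to\infty$. This removes the direct effect of $\dot R$ on $\varphi$ at fixed $P$.
2. Let $R\to I$, and let $P$ tend to the values given below. The map $\varphi$ stays smooth there, because every $P_z(M-1)$ is positive.
3. Let $\beta\to0$. If every $w_{1z}-w_{0z}$ is affine, first remove these terms using the $a$ and $\dot c$ columns, and divide the $\epsilon$ column by $\beta$.

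In the limit, (9) becomes

$$\dot\delta_z=a_z\mathbf 1+\dot c_zx+\sum_{z'}\dot B_{zz'}g_{z'}+\epsilon\,\omega_z^0. \tag{10}$$

The vectors $g_{z'}=-QV_{z'}$ may be chosen freely. Either $\omega_z^0=w_{1z}-w_{0z}$ for all $z$, or $\omega_z^0=-Qw_{1z}$ for all $z$. In both cases some $\omega^0_{z^*}$ is not affine.

**Choice of $P$.** Choose disjoint sets $I_z$ of mileage cells as follows.

- $I_{z^*}$ has $k+3$ cells. It includes the top cell, and three cells on which $\omega^0_{z^*}$ is not affine.
- Every other $I_z$ has $k+2$ cells.

This uses $(k+1)^2\le M$ cells. Let $I_{z^*}^\circ=I_{z^*}$. For $z\ne z^*$, let $I_z^\circ$ be $I_z$ without its largest cell.

Set $P_z=1/2$ on $I_z^\circ$. For $z\ne z^*$, set $P_z=1$ from the largest cell of $I_z$ onward. Set $P_z=0$ everywhere else.

An engine of type $z$ that reaches a cell $x<M-1$ is replaced there with probability

$$\frac{P_z(x)}{P_z(x)+\gamma(1-P_z(x))}.$$

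If it reaches the top cell, it is kept there $(1-P_z(M-1))/P_z(M-1)$ times on average. Also $\dot P_z=P_z\circ(\mathbf 1-P_z)\circ\dot\delta_z$.

So the replacement distribution of type $z$, and its derivative, are supported on $I_z$. Only type $z^*$ contributes to $e$ and $\dot e$. In particular the $\varphi^z$ are linearly independent at this limit. By Lemma 1 they are independent for almost every $\theta$.

Suppose $\dot\varphi=0$. Summing $\dot f$ over $I_z$ gives $\dot\pi_z=0$. Working upward through each $I_z$ then gives $\dot\delta_z=0$ on $I_z^\circ$, using $\dot e=0$ for the top cell.

**Choice of $g$.** The sets $I_z^\circ$ are disjoint, so we can choose the $g_{z'}$ separately on each.

- On $I^\circ_{z^*}$, make $\mathbf 1,x,\omega^0_{z^*},g_1,\dots,g_k$ a basis of $\mathbb R^{k+3}$.
- On every other $I_z^\circ$, make $\mathbf 1,x,g_2-g_1,\dots,g_k-g_1$ a basis of $\mathbb R^{k+1}$.

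Equation (10) for $z^*$ shows that $\epsilon$, $a_{z^*}$, $\dot c_{z^*}$ and row $z^*$ of $\dot B$ vanish. Every row of $\dot B$ therefore sums to zero. Equation (10) for the other values of $z$ now shows that all remaining coordinates vanish. The limit map is one-to-one, as required.

## Appendix 2. Symmetries of the Covariate Space

Let $\zeta=-\gamma/(1-\gamma)$. Direct substitution shows that $y=Q^{-1}x$ is given by

$$y(x)=x-\gamma+\gamma\,\zeta^{M-1-x}.$$

This vector is not affine. By (8), $w\in F$ if and only if, for each $z$, the vector $w_{1z}$ lies in the span of $\mathbf 1$ and $y$, and $w_{0z}-w_{1z}$ is affine.

So $F$ is a sum of $k$ copies of $\mathbb R^4$. Evaluation at $(x,z,1)$ and at $(x,z,0)$ is represented in the $z$th copy by

$$(1,y(x),0,0)\qquad\text{and}\qquad(1,y(x),1,x). \tag{11}$$

**Verification of (A4).** Delete any two states. Since $M\ge9$, each $z$ retains at least two distinct pairs of adjacent cells. If $y(x)=y(x+1)$, then $Qy=x$ forces $y(x)=x$. So $y$ is not constant on the remaining cells.

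Pick alternative 1 at two cells with different values of $y$, and alternative 0 at the others. If $w\in F$ vanishes at the picked pairs, then $w_{1z}=0$. The affine vector $w_{0z}$ then vanishes at two cells, so it is zero too.

**Relabelings that preserve $F$.** Such a relabeling induces a linear automorphism that permutes the vectors (11) and keeps the two vectors of each state together. It therefore permutes their differences, up to sign. These differences are the points $(1,x)$ in $k$ independent planes, one plane for each $z$.

Three distinct differences are linearly dependent exactly when they have the same $z$. So the relabeling permutes the hidden conditions. Since $F$ is invariant under such permutations, we may suppose it fixes each $z$.

Within a plane, only two lines contain three or more of the points $\pm(1,x)$, namely those with first coordinate $1$ or $-1$. So the relabeling acts on mileage either as the identity or as the reflection $x\mapsto M-1-x$. It also exchanges the alternatives either in every cell or in none.

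An exchange is impossible. The first family in (11) spans two dimensions, while the second spans three.

A reflection would have to preserve the span of $\mathbf 1$ and $y$. This would place $\zeta^x$ in the span of $1$, $x$ and $\zeta^{-x}$. Since $\gamma\ne1/2$, we have $\zeta\ne\pm1$, and these four functions are independent on any four consecutive cells. So the relabeling is a permutation of the hidden conditions.
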